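# Rank Defect of Heavy Collapsible Subcomplexes via Ruzsa–Szemerédi and Turán Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy collapsible subcomplex preconditioner for the up-Laplacian is built greedily: top simplices are scanned by decreasing weight and kept while the subcomplex stays weakly collapsible. The preconditioned system is equivalent to the original one only if no rank is lost. We study the worst-case loss on the complete $d$-dimensional complex on $n$ vertices, where a lossless choice always exists. For $d=2$, we show that the loss equals, up to a constant factor, the extremal function of an ordered Ruzsa–Szemerédi problem. In particular, it is $o(n^2)$ for all weights and $n^{2-o(1)}$ for some. For every fixed $d\ge3$, a constant fraction of the rank can be lost. As $n\to\infty$, the worst-case retained fraction is $1-\pi_d+2/d+O(d^{-2})$, where $\pi_d$ is the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices.

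## 1. Introduction

Spanning trees are the basic combinatorial preconditioners for graph Laplacians. They can be factorized without fill-in, and any maximal forest of a connected graph is one. Savostianov, Tudisco and Guglielmi [19] carried this idea over to the up-Laplacian $L_1^\uparrow$ of a simplicial complex $\mathcal K$. Their `HeCS` preconditioner scans the triangles by decreasing weight and keeps each one for which the subcomplex $\mathcal L$ built so far still collapses to a graph. The boundary matrix of $\mathcal L$ is then a triangular factor. The same procedure makes sense for $L_{d-1}^\uparrow$ in every dimension $d$.

The scheme requires $\mathcal L$ to have the same first homology as $\mathcal K$, and a remark in Section 6.2 of the arXiv version of [19] argues that this is automatic. It is not: the six-vertex projective plane has a boundary matrix of real rank 10, and only 9 of its triangles can be kept. There the complex is at fault, since no choice of $\mathcal L$ works. In this work we ask how much rank is lost *through the greedy choice alone*. We therefore take $\mathcal K$ to be the complete $d$-complex on $n$ vertices, where the star of any vertex is a lossless choice. Let $D_d(n)$ be the largest loss over all weights, out of the total rank $\binom{n-1}{d}$.

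For graphs, $D_1(n)=0$. For $d=2$, we prove

$$D_2(n)=\Theta(\operatorname{ors}(n)),\qquad n^2e^{-O(\sqrt{\log n})}\le D_2(n)=o(n^2),$$

where $\operatorname{ors}(n)$ is the extremal function of an ordered version of the Ruzsa–Szemerédi problem [18]. So the algorithm always keeps almost all of the rank, but the lost fraction does not decay like a power of $n$.

In higher dimensions the behavior changes. Let $\pi_d$ be the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices. For fixed $d\ge3$ and $n\to\infty$, we prove

$$\pi_d-\frac{2d}{d^2-1}-o(1)\;\le\;\frac{D_d(n)}{\binom nd}\;\le\;\frac{d}{d+2}\,\pi_d+o(1).$$

The lower bound is positive for $d\ge4$, and for $d=3$ we replace it by $5/27$. The two bounds differ by $O(d^{-2})$. They show that the worst-case retained fraction lies asymptotically between $3/(d+2)$ and $6/d$.

Weakly collapsible complexes have been studied as analogues of forests, under the name $d$-collapsible, in random and extremal settings [2, 11, 12]. Maximal *acyclic* subcomplexes of the complete complex are Kalai's hypertrees [10], which all have the same size. The closest work we know is by Lofano and Newman [13], who determine the dimensions in which a collapse of a simplex can get stuck and construct collapsible hypertrees admitting no anticollapse. We are not aware of earlier nontrivial bounds on the size of maximal weakly collapsible subcomplexes.

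Our constructions use the complexes with one free face of Adiprasito, Benedetti and Lutz [1]. Using such complexes as logical gates is an idea from hardness proofs for collapsibility [14, 21]. Behrend-type identifications of vertices that create no new triangles also appear in [22]. A different ordered variant of Ruzsa–Szemerédi graphs, in which whole matchings are ordered, was introduced in [3].

Section 2 sets up the notation and three elementary tools, and Section 3 treats $d=2$. The upper and lower bounds for $d\ge3$ are proved in Sections 4 and 5. Section 6 draws the consequences for the preconditioner.

## 2. Maximal collapsible subcomplexes

A *facet* is a set of $d+1$ vertices and a *ridge* is a set of $d$ vertices. We write $\partial t$ for the set of ridges of a facet $t$, and use $+$ and $-$ to add or remove one element. Subcomplexes always keep the whole $(d-1)$-skeleton of $\mathcal K$, so we identify them with families of facets. Constants in $O(\cdot)$ may depend on $d$, except in $O(d^{-2})$.

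For a family $\mathcal X$, the *degree* of a ridge is the number of facets of $\mathcal X$ containing it. Ridges of degree one are *free*. Ridges of positive degree are *covered* and form the set $R(\mathcal X)$. A *core* is a nonempty family with no free ridge. A *clique* of a set $G$ of ridges is a $(d+1)$-set $t$ with $\partial t\subseteq G$, and $\operatorname{cl}(G)$ is the number of cliques.

**Definition 2.1 (Weak collapsibility).** A *collapsing sequence* of $\mathcal X$ is an ordering of its facets together with one ridge of each facet, its *pivot*, that lies in no later facet. If one exists, $\mathcal X$ is *weakly collapsible*. Ridges that are not pivots are *critical*.

A family is weakly collapsible if and only if it contains no core [13, Lemma 2.5]. Adding a facet that has an uncovered ridge preserves weak collapsibility, since that facet can be collapsed first. We call the addition an *expansion* if exactly one ridge of the facet was uncovered, and we call that ridge *new*.

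We say that $\mathcal L\subseteq\mathcal K$ is *maximal* if it is weakly collapsible and inclusion-maximal with this property. Then for each $t\in\mathcal K\setminus\mathcal L$ there is $\mathcal C\subseteq\mathcal L$ such that $\mathcal C+t$ is a core, that is,

$$\{\text{free ridges of }\mathcal C\}\subseteq\partial t\subseteq R(\mathcal C).\tag{2.1}$$

The greedy algorithm always returns a maximal family. Conversely, it returns any given maximal $\mathcal L$ when the facets of $\mathcal L$ are heavier than the others.

The boundary matrix of a weakly collapsible family has independent columns. Hence, in the complete complex, the rank lost by $\mathcal L$ is

$$\beta_{d-1}(\mathcal L)=\binom{n-1}{d}-|\mathcal L|=\#\{\text{critical ridges}\}-\binom{n-1}{d-1}.\tag{2.2}$$

**Definition 2.2 (Rank defect).** $D_d(n)$ is the maximum of (2.2) over all maximal subcomplexes of the complete $d$-complex on $n$ vertices.

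### 2.1. Locking and late ridges

To prove lower bounds, we construct families all of whose weakly collapsible extensions have many critical ridges.

**Lemma 2.3 (Locking).** *Fix a collapsing sequence of $\mathcal L$, and let $\mathcal C\subseteq\mathcal L$ have exactly one free ridge $e$. Then the facet of $\mathcal C$ containing $e$ has pivot $e$, and no facet of $\mathcal L\setminus\mathcal C$ containing $e$ has its pivot in $R(\mathcal C)$.*

*Proof.* The pivot of the first facet of $\mathcal C$ in the sequence is free in $\mathcal C$, so it is $e$. Every other facet containing $e$ therefore precedes all of $\mathcal C$, and its pivot lies in no facet of $\mathcal C$. ∎

Let $\mathcal X\subseteq\mathcal X'$, where $\mathcal X$ has exactly one free ridge $g$. A ridge $e$ is *anchored* if it is covered by some $\mathcal C$, with $\mathcal X\subseteq\mathcal C\subseteq\mathcal X'$, that has no free ridges other than $e$ and $g$. It is *late* if $\mathcal C$ can be chosen with $e$ as its only free ridge. All ridges of $R(\mathcal X)$ are anchored, and $g$ is late.

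**Lemma 2.4 (Propagation).** *Expand $\mathcal X'$ by a facet $t$ whose old ridges are anchored. Then the new ridge is anchored. It is late if one of the old ridges is late.*

*Proof.* Let $\mathcal C_1,\dots,\mathcal C_d$ be the witnesses for the old ridges, and consider $\mathcal C_1\cup\dots\cup\mathcal C_d+t$. A free ridge of this family other than the new one is not in $\partial t$, and it is free in each $\mathcal C_i$ that covers it. So it equals $g$ and is free in every $\mathcal C_i$. This is impossible if some $\mathcal C_i$ witnesses a late ridge. ∎

### 2.2. Complexes with one free ridge

For every $d\ge2$ there is a collapsible, shellable $d$-complex $\mathcal S_d$ with exactly one free face [1, Theorem 3]. It is pure, connected and weakly collapsible, and it has exactly one free ridge.

*Stacking* a facet $t$ replaces it by the facets $\rho+x$, $\rho\in\partial t$, where $x$ is a new vertex. This does not change the free ridges. It also preserves weak collapsibility. Indeed, if $t$ had pivot $\rho_0$, collapse $\rho_0+x$ at $\rho_0$, and then each other $\rho+x$ at $(\rho\cap\rho_0)+x$. As $d\ge2$, some ridge containing $x$ remains critical.

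**Lemma 2.5 (Gate).** *For $d\ge2$ there is a weakly collapsible family with three covered ridges, an output and two inputs, such that:*

- *the output is the only free ridge;*
- *both inputs are critical in some collapsing sequence;*
- *no facet meets two of the three ridges.*

*Proof.* In a facet of $\mathcal S_d$, stack $2d+2$ times, each time passing to the new facet that omits the oldest vertex. The facet reached has no vertex adjacent to a vertex of $\mathcal S_d$. Stack it once more and take a critical ridge through the new vertex as an input. Repeat in a second facet of $\mathcal S_d$. ∎

We *attach* a gate to a weakly collapsible family by identifying one or both inputs with disjoint covered ridges, all other vertices being new. Every other ridge of the gate then contains a new vertex. So the union is weakly collapsible, the inputs are not free in it, and the output is the only additional free ridge.

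## 3. Rank defect for $d=2$

### 3.1. Ordered systems of triangles

**Definition 3.1 (Ordered system).** An *ordered system* is a sequence $T_1,\dots,T_N$ of pairwise edge-disjoint triangles, each with a distinguished edge called its *base*, such that neither of the other two edges of $T_i$ forms a triangle with two edges from $T_1,\dots,T_{i-1}$. We let $\operatorname{ors}(n)$ be the largest possible $N$ on $n$ vertices.

Subsequences of ordered systems are ordered systems. A random partition of the vertices into $A,B,C$ shows that every system has a *tripartite* subsequence of length at least $2N/27$. In it, $T_i=a_ib_ic_i$ with $a_i\in A$, $b_i\in B$, $c_i\in C$ and base $a_ib_i$. For a tripartite system the definition gives

$$ab\in T_k,\quad ac\in T_i,\quad bc\in T_j\quad\Longrightarrow\quad i=j=k\ \text{ or }\ k>\max(i,j).\tag{3.1}$$

Also, restricting to a random set of vertices gives

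$$\operatorname{ors}(n)\ge\operatorname{ors}(n')\binom n3\Big/\binom{n'}3\qquad(n\le n').\tag{3.2}$$

**Lemma 3.2 (Size of ordered systems).** $n^2e^{-O(\sqrt{\log n})}\le\operatorname{ors}(n)=o(n^2)$.

*Proof.* There are graphs on $n$ vertices with $n^2e^{-O(\sqrt{\log n})}$ edges in which every edge lies in exactly one triangle [4, 18]. Their triangles form an ordered system in any order.

For the upper bound we adapt the argument of [18]. Take a tripartite system and let $G$ be the graph of the edges $b_ic_i$. By (3.1),

$$i<j\ \text{ and }\ a_i=a_j\quad\Longrightarrow\quad b_ic_j\notin G.\tag{3.3}$$

Fix $\varepsilon>0$. Szemerédi's regularity lemma [20] gives an equitable $\varepsilon$-regular partition $V_1,\dots,V_k$ of $G$ with $1/\varepsilon\le k\le k(\varepsilon)$. Discard the following indices $i$:

- those for which $b_ic_i$ lies inside a part, in an irregular pair, or in a pair of density at most $2\varepsilon$;
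- for each $a$ and $s$, the first $\lceil\varepsilon|V_s|\rceil$ indices with $a_i=a$ and $b_i\in V_s$;
- for each $a$ and $s$, the last $\lceil\varepsilon|V_s|\rceil$ indices with $a_i=a$ and $c_i\in V_s$.

This discards $O(\varepsilon n^2+kn)$ indices. Suppose that $\ell$ survives, with $b_\ell\in V_s$ and $c_\ell\in V_{s'}$. The sets

$$\{b_i\in V_s: a_i=a_\ell,\ i<\ell\},\qquad\{c_j\in V_{s'}: a_j=a_\ell,\ j>\ell\}$$

contain at least an $\varepsilon$-fraction of their parts. By (3.3) there is no edge between them, contradicting regularity. So no index survives. ∎

### 3.2. From a maximal subcomplex to an ordered system

The upper bound holds for all clique complexes, in which every 3-clique of the graph is a triangle.

**Theorem 3.3 (Upper bound for clique complexes).** *Let $\mathcal K$ be the 2-skeleton of a clique complex with $n$ vertices and $m_1$ edges, and let $\Delta_e$ be the set of its triangles containing $e$. Every maximal $\mathcal L\subseteq\mathcal K$ satisfies*

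$$m_1-|\mathcal L|\le2\operatorname{ors}(n)+\sum_e\frac1{1+|\Delta_e|}.$$

*In particular, $D_2(n)\le2\operatorname{ors}(n)$.*

*Proof.* Fix a collapsing sequence. The *parents* of a pivot are the other two edges of its triangle. They are critical or are pivots of later triangles, so the parent relation is acyclic.

Given a set $S$ of critical edges, let $Z$ be the smallest set that contains $S$ and contains every pivot whose parents are both in $Z$. Call $e\notin Z$ *simple* if it is critical, or if one of its parents is in $Z$ and the other is simple. Following simple parents from $e$ leads to a critical edge, the *root* of $e$. Let $E_r$ be the set of simple edges with root $r$, and let $G$ be the union of $Z$ and all $E_r$.

The set $G$ is closed under taking parents. A triangle of $\mathcal L$ with pivot in $G$ either has all its edges in $Z$, or has one edge in $Z$ and two in the same $E_r$. Triangles of the latter kind, viewed as links between their two simple edges, form a tree on $E_r$.

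We claim that

$$\text{no triangle }t\text{ with }\partial t\subseteq G\text{ has exactly one edge in }E_r.\tag{3.4}$$

For $t\in\mathcal L$ this has just been shown. Otherwise $t\in\mathcal K\setminus\mathcal L$, and we take $\mathcal C$ as in (2.1).

All triangles of $\mathcal C$ have their pivots in $G$. If not, consider the first one that does not. Its pivot is not in $\partial t$, so it lies in another triangle of $\mathcal C$, which must be earlier. But earlier triangles of $\mathcal C$ have all their edges in $G$, a contradiction.

If $t$ has an edge in $E_r$, then $\mathcal C$ covers that edge, so $\mathcal C$ contains a nonempty set of links of the tree on $E_r$. This subforest has at least two leaves. They are free in $\mathcal C$, and hence are edges of $t$. This proves (3.4).

Now start from $S=\varnothing$. While $G$ misses an edge, choose a missing edge $g$ that is minimal for the parent relation. It is a pivot, and both its parents $u,v$ are simple. Record its triangle with base $g$, and add the roots of $u$ and $v$ to $S$.

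The edges $g,u,v$ are outside $Z$ before this step and inside $Z$ after it, so the recorded triangles are edge-disjoint. By (3.4), neither $u$ nor $v$ forms a triangle with two previously recorded edges. We obtain an ordered system, so $|S|\le2\operatorname{ors}(n)$.

At the end, $G$ contains every edge. By (3.4), $|E_r|\ge1+|\Delta_e|$ for each $e\in E_r$. Thus each critical edge $r\notin S$ satisfies $\sum_{e\in E_r}(1+|\Delta_e|)^{-1}\ge1$, which gives the inequality. For the complete complex the sum equals $n/2$, and (2.2) applies. ∎

### 3.3. From an ordered system to a maximal subcomplex

**Theorem 3.4 (Rank defect in dimension two).** $D_2(n)=\Theta(\operatorname{ors}(n))$.

*Proof.* Take a tripartite system $T_1,\dots,T_N$ on at most $n$ vertices, all of them used, with $N\ge\frac2{27}\operatorname{ors}(n)$. For large $n$ and any $n'\ge20n$ we show that

$$D_2(n')\ge N-n-n'.$$

Taking $n=\lfloor n'/20\rfloor$, the theorem then follows from (3.2), Lemma 3.2 and Theorem 3.3.

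*The initial complex.* Let $y_0o$ be the free edge of $\mathcal S_2$ and $y_0oo'$ its triangle. For $j=1,\dots,M$, stack $y_{j-1}oo'$ with a new vertex $y_j$. The vertices $y_j$ form an induced path and are all adjacent to $o$. Along this path place, in order:

1. the vertex $z=y_1$;
2. the vertices of $A$ and, for each $b\in B$, two consecutive vertices $b,b'$;
3. a set $P$ of $6n$ vertices and a set $Q$ of $n$ vertices;
4. the vertex $w=y_M$.

Apart from the pairs $b,b'$, no two of these vertices are to be consecutive. This needs $M\ge17n+O(1)$. We choose $M$ so that, together with the vertices of $C$, there are exactly $n'$ vertices. Put $B'=\{b':b\in B\}$ and $U=A\cup B\cup B'$.

*Moving the free edge.* We enlarge the family while keeping exactly one free edge, the *token*. There are two operations.

- A *move* takes the token from $xy$ to an uncovered edge $xy'$ by adding the triangle $xyy'$. If the auxiliary edge $yy'$ is uncovered, we first add $oyy'$.
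- *Insertion $i$* takes the token from $a_ib_i$ to $a_ib_i'$ by adding $a_ib_ic_i$, $b_ib_i'c_i$ and $a_ib_i'c_i$, in this order. We call $c_ia_i$, $c_ib_i$ and $c_ib_i'$ the *spokes*.

Edge-disjointness of the system makes the spokes and $a_ib_i'$ uncovered before insertion $i$. Each added triangle has an uncovered edge, so weak collapsibility is preserved.

We perform insertions $1,\dots,N$ in order. Set $(a_0,b_0')=(y_0,o)$ and $(a_{N+1},b_{N+1})=(w,z)$. For $0\le i\le N$, route the token by the moves

$$a_ib_i'\to a_ip\to qp\to a_{i+1}p\to a_{i+1}b_{i+1},\qquad p\in P,\ q\in Q,$$

omitting the two middle moves if $a_i=a_{i+1}$.

Auxiliary edges join $P$ to $B\cup B'\cup\{o,z\}$, or $Q$ to some $a_i$, so they are never later destinations of the token. Each $a_i$ takes part in at most $2n$ routes, so at most $4n$ choices of $p$ have $a_ip$ or $a_{i+1}p$ covered. There are at most $n^2$ routes, so at most $n$ choices of $p$ have no unused $q$. Hence the routes exist.

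Call the result $\mathcal X$. Its only free edge is $wz$. Its edges inside $U$ are exactly the $bb'$, $a_ib_i$ and $a_ib_i'$, and its edges meeting $C$ are exactly the spokes.

*Completion.* Perform the following expansions, obtaining $\mathcal X'$.

1. Add $wy_jy_{j+1}$ for $j=1,2,\dots$ until all of $U$ is joined to $w$.
2. For each $c\in C$ add one triangle $wcx$, where $cx$ is a spoke.
3. Join each remaining vertex $y'$ to $w$ by a triangle $wyy'$, where $yy'$ is an edge of the connected initial complex.
4. Add $wyy'$ for every edge $yy'$ that is still uncovered.

By Lemma 2.4, all edges are now anchored, and every edge outside $R(\mathcal X)$ with an end in $U\cup C$ is late.

*Counting critical edges.* Extend $\mathcal X'$ to a maximal $\mathcal L$ and fix a collapsing sequence. By Lemma 2.3, the triangle $a_ib_i'c_i$ has pivot $a_ib_i'$. So the triangles of $\mathcal X'$ use at most $2N+n$ spokes as pivots.

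Let $t=cxy\in\mathcal L\setminus\mathcal X'$ contain a spoke $cx$. If an edge of $t$ is outside $R(\mathcal X)$, then that edge is late, and by Lemma 2.3 the pivot of $t$ is not a spoke.

Otherwise $cy$ is a spoke as well. As $t\notin\mathcal X$, the edge $xy$ is not of the form $bb'$, so it is $a_kb_k$ or $a_kb_k'$ for some $k$. By (3.1), both spokes come from insertions before $k$. Apply Lemma 2.3 to the family as it stood when the token reached $xy$. Again the pivot of $t$ is not a spoke.

So at least $N-n$ of the $3N$ spokes are critical, and (2.2) gives the bound. ∎

## 4. Upper bound in higher dimensions

Recall that $\pi_d$ is the limit, as $m\to\infty$, of the largest density of a clique-free set of ridges on $m$ vertices. These densities are non-increasing in $m$. We use the supersaturation theorem [7]: a set of ridges on $n$ vertices with $o(n^{d+1})$ cliques has at most $(\pi_d+o(1))\binom nd$ elements.

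We cut a maximal subcomplex into pieces so that the ridges interior to the pieces span few cliques.

**Theorem 4.1 (Turán bound on the defect).** *For fixed $d\ge2$,*

$$D_d(n)\le\Big(\frac{d}{d+2}\,\pi_d+o(1)\Big)\binom nd.$$

*Proof.* Let $\mathcal L$ be maximal and fix a large constant $h$. We maintain a set $Z$ of ridges and a family $\mathcal M\subseteq\mathcal L$, initially $\varnothing$ and $\mathcal L$, such that

- (a) $R(\mathcal L\setminus\mathcal M)\subseteq Z$;
- (b) every nonempty subfamily of $\mathcal M$ has a free ridge outside $Z$.

For a set $A$ of ridges outside $Z$, let $\langle A\rangle$ be the largest subfamily of $\mathcal M$ whose free ridges lie in $Z\cup A$. It exists because this property is preserved by unions.

A *step at $A$* takes $\mathcal P=\langle A\rangle$, replaces $Z$ by $Z'=Z\cup A\cup R(\mathcal P)$, and replaces $\mathcal M$ by $\mathcal M\setminus\mathcal P$. If a subfamily of $\mathcal M$ has its free ridges in $Z'$, then its union with $\mathcal P$ has its free ridges in $Z\cup A$. Hence

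$$\text{every subfamily of }\mathcal M\text{ with free ridges in }Z'\text{ is contained in }\mathcal P,\tag{4.1}$$

and so (a) and (b) are preserved.

*Choice of the steps.* Call $A$ *admissible* if $|A|=1$ and $\langle A\rangle\ne\varnothing$, or if $|A|\le d+1$ and $|\langle A\rangle|\ge h$. As long as possible, apply the first available rule.

1. If some $e\notin Z$ has degree at least $h$ in $\mathcal L$ and $\langle\{e\}\rangle=\varnothing$, step at $\{e\}$.
2. Choose an admissible $A$ with $\mathcal P=\langle A\rangle$ as small as possible. Shrink $A$ to the set of free ridges of $\mathcal P$ outside $Z$, which is nonempty by (b) and leaves $\langle A\rangle$ unchanged. Step at $A$.

In rule 2, let $U=R(\mathcal P)\setminus(Z\cup A)$ be the set of *interior* ridges. They have degree at least two in $\mathcal P$. For $A'\subseteq U$, (4.1) gives $\langle A'\rangle\subseteq\mathcal P$. The inclusion is strict, since $\mathcal P$ has a free ridge in $A$. So no subset of $U$ is admissible. Since rule 1 was unavailable, all ridges of $U$ have degree less than $h$ in $\mathcal L$.

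When the process stops, the set $U$ of all ridges outside $Z$ has the same two properties.

*Few cliques.* Consider either situation, with $Z$ and $\mathcal M$ taken before the step in the first case. We claim that each $u\in U$ lies in $O_h(1)$ cliques of $Z\cup U$.

Fewer than $h$ of these cliques are in $\mathcal L$. For any other one, $t$, put $A'=\partial t\setminus Z$ and take $\mathcal C$ from (2.1). By (a), the family $\mathcal C\cap\mathcal M$ covers $u$ and has its free ridges in $Z\cup A'$. So it lies in $\langle A'\rangle$ and has fewer than $h$ facets.

Call two facets of $\mathcal C\cap\mathcal M$ adjacent if they share a ridge outside $Z$. Such a ridge belongs to $U$. The component covering $u$ has its free ridges in $Z\cup A'$. Since $\langle\{u\}\rangle=\varnothing$, one of them is some $u'\in A'-u$. Thus $u'$ is reached from $u$ through fewer than $h$ facets, crossing only ridges of degree less than $h$. There are $O_h(1)$ such $u'$, and $t=u\cup u'$. This proves the claim.

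At termination, a ridge outside $Z$ would lie in $n-d$ cliques of $Z\cup U$. So for large $n$ the set $Z$ ends up containing every ridge, and $\mathcal M$ ends up empty.

Let $U^*$ be the union of the interior sets of all steps. Charge each clique of $U^*$ to one of its ridges from the latest step. This gives $\operatorname{cl}(U^*)=O_h(n^d)$, and therefore $|U^*|\le(\pi_d+o(1))\binom nd$.

*Counting.* We have

$$\binom nd-|\mathcal L|=\sum_{\text{steps}}\big(|A|+|U|-|\mathcal P|\big).$$

Steps of rule 1 contribute at most $(d+1)|\mathcal L|/h$ in total. For a step of rule 2 put $p=|\mathcal P|\ge1$. Two facets share at most one ridge, so

$$|U|\le\min\Big\{\binom p2,\ \frac{(d+1)p}2\Big\}\le\frac{(d+2)(p-1)}2.$$

The step therefore contributes at most $\frac d{d+2}|U|+|A|-1$. The term $|A|-1$ is at most $d$, and it vanishes unless $p\ge h$. Altogether,

$$\binom nd-|\mathcal L|\le\frac d{d+2}|U^*|+\frac{2d+1}h\binom nd.$$

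Letting $n\to\infty$ and then $h\to\infty$ completes the proof. ∎

## 5. Subcomplexes with large defect for $d\ge3$

### 5.1. Completion of a core

A *block decomposition* of a core $\mathcal Y$ is a partition of $\mathcal Y$ into blocks, each of which is connected through ridges of degree two in $\mathcal Y$. The next result turns a core with large blocks and few cliques into a maximal subcomplex with large defect.

**Proposition 5.1 (Completion).** *Fix $d\ge3$ and $\varepsilon>0$. Let $\mathcal Y$ be a core on at most $(1-\varepsilon)n$ vertices that has a block decomposition with at least $\varepsilon n^2$ facets in every block. Then*

$$D_d(n)\ge|R(\mathcal Y)|-\operatorname{cl}(R(\mathcal Y))-o(n^d).$$

*Proof.* We may assume $\operatorname{cl}(R(\mathcal Y))\le\binom nd$, so there are $O(n^{d-2})$ blocks. Split the $n$ vertices into a vertex $w$, a set $W$ of size $\lceil n^{1-1/(2d)}\rceil$, and a set $V$ containing the vertices of $\mathcal Y$. Identify $V$ with an interval of integers.

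*Step 1: opening the blocks.* Delete one uniformly random facet from each block, independently. The number of deleted facets containing a given $(d-1)$-set is a sum of independent indicators with mean at most $1/\varepsilon$. It exceeds $\log n$ with probability $n^{-\omega(1)}$. Fix an outcome in which this happens for no $(d-1)$-set, and call the remaining family $\mathcal Y'$.

A nonempty subfamily of $\mathcal Y'$ meets some block in a proper nonempty subset, so it has a free ridge. Hence $\mathcal Y'$ is weakly collapsible. Its free ridges lie in deleted facets, and $|R(\mathcal Y')|=|R(\mathcal Y)|-O(n^{d-2})$.

*Step 2: stars and gates.* We extend $\mathcal Y'$ using additional *virtual* vertices, which will later be mapped into $W$. The $n$ original vertices are called *real*.

(i) For each $(d-1)$-set $\alpha\subseteq V\cup W$ with exactly one vertex in $W$, let $\sigma_\alpha$ consist of $\alpha$ and two new virtual vertices. Add the *star* $\{\rho+w:\rho\in\partial\sigma_\alpha\}$, with pivots $\rho$. It covers $\alpha+w$, and no ridge containing $w$ is free.

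(ii) Let $f_1,\dots,f_J$ be the free ridges of the current family. Here $J=O(|W|n^{d-2})=o(n^{d-1})$. For $j=1,\dots,J$, attach a gate with inputs $f_j$ and $g_{j-1}$ and call its output $g_j$. For $j=1$ only the input $f_1$ is used. The result $\mathcal X$ has $g_J$ as its only free ridge, and $|\mathcal X\setminus\mathcal Y'|=o(n^{d-1})$.

(iii) Enumerate the $(d-1)$-subsets $\alpha_1,\alpha_2,\dots$ of $V$. For each $i$, attach a gate with input $g_{J+i-1}$ and call its output $g_{J+i}$. Then attach a gate $\mathcal Q_i$ with input $g_{J+i}$, identifying $d-1$ vertices of its output $h_i$ with $\alpha_i$. By Lemma 2.5, all ridges of $\mathcal Q_i$ except $g_{J+i}$ still contain a new vertex.

The resulting family has a collapsing sequence whose pivots avoid $w$. Each $h_i$ is late with respect to $\mathcal X$, as witnessed by $\mathcal X$, the gates with outputs $g_{J+1},\dots,g_{J+i}$, and $\mathcal Q_i$.

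We record three facts about this family.

- Every virtual vertex lies in $O(1)$ facets.
- A covered ridge that avoids $w$ and has no virtual vertex belongs to $R(\mathcal Y')$.
- For $1\le a\le d$, any set of $d-a$ real vertices other than $w$ is the real part of $O(n^{a-1}\log n)$ covered ridges.

For the last fact, note that each star or gate has bounded size. Its real vertices other than $w$, if any, lie in a deleted facet or in one of the sets $\alpha$, $\alpha_i$. Each of these serves $O(1)$ stars and gates, and Step 1 bounds the number of relevant deleted facets. The total number of stars and gates is $O(n^{d-1})$.

*Step 3: removing the virtual vertices.* Let $k=\lceil\log n\rceil$ and split $W$ into classes $W_s$, $s\in\mathbb Z_k$, each of size at least $\ell=\lfloor|W|/k\rfloor$. Map the virtual vertices into $W$ independently. Those created in $\mathcal Q_i$ are uniform in $W_s$ with $s=\sum_{v\in\alpha_i}v \bmod k$, and all others are uniform in $W_0$.

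There are two kinds of bad events: two vertices of a facet get the same image, or two distinct covered ridges avoiding $w$ get the same image. Events of the first kind have probability $O(1/\ell)$.

For the second kind, both ridges must contain virtual vertices, since $R(\mathcal Y')$ lies in $V$. Fix one of them, $r$. Only $O(1)$ ridges share a virtual vertex with $r$, and each collides with $r$ with probability $O(1/\ell)$. For the others, condition on the image of $r$. A ridge with $a$ virtual vertices can collide with $r$ only if its real part lies in that image, and it then does so with probability $O(\ell^{-a})$. These probabilities sum to

$$O\Big(\sum_{a=1}^d\frac{n^{a-1}\log n}{\ell^a}\Big)=O\big(n^{-1/2}\log^{d+1}n\big).$$

So the bad events involving any given virtual vertex have total probability $o(1)$, and each event involves $O(1)$ virtual vertices. The local lemma [6], in the form of [15, Chapter 19], states that all bad events can be avoided if each has probability at most $1/8$ and those sharing a variable with it have total probability at most $1/4$. Fix a map avoiding them, and keep the same names for the images.

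Pivots keep their defining property, and distinct facets remain distinct. So the image is weakly collapsible, $\mathcal X$ still has exactly one free ridge, and each $h_i$ is still late.

*Step 4: expansions.* Add each facet $h_i+w$. Its ridge $\alpha_i+w$ is new, since the ridges of the stars that contain $w$ have at most $d-2$ vertices in $V$. Its other ridges are $h_i$ and ridges covered in (i). By Lemma 2.4, every $\alpha_i+w$ is late.

Next add $\rho+w$ for every uncovered ridge $\rho\subseteq V\cup W$ with at most one vertex in $W$. By Lemma 2.4 again, each such $\rho$ is late. Call the resulting family $\mathcal X'$.

*Step 5: counting critical ridges.* Extend $\mathcal X'$ to a maximal $\mathcal L$ and fix a collapsing sequence. We count the facets $t=\rho+v$ of $\mathcal L$ whose pivot $\rho$ lies in $R(\mathcal Y')$.

Those in $\mathcal X'\setminus\mathcal Y'$ belong to the gates of (ii), so there are $o(n^{d-1})$ of them. Those in $\mathcal Y'$ are cliques of $R(\mathcal Y)$. By Lemma 2.3, a facet $t\notin\mathcal X'$ of this kind has no late ridge. Hence $v\ne w$, and all ridges of $t$ were covered before Step 4. There are three cases.

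- If $v\in V$, then $t$ is a clique of $R(\mathcal Y)$.
- If $v\in W$ and some ridge $t-x$, $x\in\rho$, lies in $R(\mathcal X)$, then $t$ is one of $n\cdot o(n^{d-1})$ facets.
- Otherwise, each $t-x$ with $x\in\rho$ comes from the gate $\mathcal Q_i$ with $\alpha_i=\rho-x$, and $v$ is the image of a vertex created in that gate. The class of $v$ then determines the sum of $\rho-x$ modulo $k$, for every $x\in\rho$. So all vertices of $\rho$ are congruent modulo $k$, which leaves $O(n^d/k^{d-1})$ possible pivots $\rho$.

Thus at most $\operatorname{cl}(R(\mathcal Y))+o(n^d)$ ridges of $R(\mathcal Y')$ are pivots, and (2.2) finishes the proof. ∎

### 5.2. Cores from frames

We obtain suitable cores by blowing up a finite pattern. A *lift* of a set $t\subseteq\Omega$ to $\Omega\times\mathbb Z_N$ is a set $\{(x,z_x):x\in t\}$, which we identify with the vector $z\in\mathbb Z_N^t$.

**Definition 5.2 (Frame).** A *frame* is a family $\mathcal T$ with subsets $S_t\subseteq t$, $|S_t|\ge3$, for $t\in\mathcal T$, such that:

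- (F1) the *own ridges* $t-x$, $x\in S_t$, are free in $\mathcal T$;
- (F2) every clique of $R(\mathcal T)$ has a ridge $\rho$ and a set $S\subseteq\rho$ such that $S_t=S$ for all $t\in\mathcal T$ containing $\rho$.

**Lemma 5.3 (Blow-up of a frame).** *For a frame on $m$ vertices,*

$$\liminf_{n\to\infty}\frac{D_d(n)}{\binom nd}\ge\frac{d!}{m^d}\Big(\sum_{t\in\mathcal T}|S_t|-2\operatorname{cl}(R(\mathcal T))\Big).$$

*Proof.* Let $N=\lfloor(1-\varepsilon)n/m\rfloor$. Let $\mathcal Y$ consist of the lifts $z$ of the facets $t\in\mathcal T$ that satisfy $\sum_{x\in S_t}z_x\in\{0,1\}$.

By (F1), each of the $N^d\sum_t|S_t|$ lifts of own ridges has degree exactly two. Every other covered ridge has degree at least $N$. So $\mathcal Y$ is a core.

Fixing $t$ and the coordinates outside $S_t$ defines a block with at least $2N^2$ facets, which exceeds $\varepsilon n^2$ for small $\varepsilon$. Crossing ridges of degree two allows us to raise one coordinate in $S_t$ by 1 and then lower another by 1. So the block is connected.

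A clique of $R(\mathcal Y)$ is a lift of a clique of $R(\mathcal T)$. By (F2), its coordinates on $S$ sum to 0 or 1. Hence $\operatorname{cl}(R(\mathcal Y))\le2N^d\operatorname{cl}(R(\mathcal T))$. Apply Proposition 5.1 and let $\varepsilon\to0$. ∎

### 5.3. Frames from clique-free hypergraphs

**Theorem 5.4 (Constant-fraction defect).** *We have*

$$\liminf_{n\to\infty}\frac{D_3(n)}{\binom n3}\ge\frac5{27},\qquad\liminf_{n\to\infty}\frac{D_d(n)}{\binom nd}\ge\pi_d-\frac{2d}{d^2-1}>0\quad(d\ge4).$$

*Proof.* **The case $d=3$.** We use the three-part pattern of Turán's construction [23]. Let $A,B,C$ be disjoint copies of $\mathbb Z_\ell$. Call a triple of distinct vertices *special* if it has sum zero and is of type $AAC$, $BBB$ or $CCC$. Extend special triples of these types by an arbitrary vertex of $B$, $C$ or $A$, respectively. This defines $\mathcal T$, with $S_t$ the special triple, and $|\mathcal T|=(\frac56+o(1))\ell^3$.

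The own ridges have types $AAB$, $ABC$, $BBC$ and $ACC$. Each determines its facet, so (F1) holds.

No covered ridge has type $AAA$, $ABB$ or $BCC$. A clique therefore has one of the types $BBBB$, $CCCC$, $AACC$, $BBBC$, $ACCC$, $AABC$. The first three would require two special triples with a common pair, which is impossible. In the last three, the ridge of type $BBB$, $CCC$ or $AAC$ must be special, so the clique belongs to $\mathcal T$.

Thus (F2) holds and $\operatorname{cl}(R(\mathcal T))=|\mathcal T|$. Lemma 5.3 gives the bound $6|\mathcal T|/(3\ell)^3$, which tends to $5/27$.

**The case $d\ge4$.** Let $H$ be a clique-free set of at least $\pi_d\binom md$ ridges on $\mathbb Z_m$. We first tile a blow-up of $H$ with own ridges, and then enforce (F2).

*Tiling.* Consider the $(d+1)$-sets $t\subseteq\mathbb Z_m$ with sum zero. Every ridge lies in at most one of them, and all but $O(m^{d-1})$ ridges lie in exactly one. Put $S^0=\{x\in t:t-x\in H\}$ and $s=|S^0|$, so that $s\le d$.

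Let $h=d-1$ and $\Omega=\mathbb Z_m\times\mathbb Z_h$. We select pairs $(y,S)$, where $y$ is a lift of $t$ to $\Omega$ and $S\subseteq S^0$ is viewed as a subset of that lift.

- If $s\le2$, select nothing.
- If $3\le s\le d-1$, select $(y,S^0)$ for every $y$ with $\sum y=0$.
- If $s=d$, fix distinct $x_1,\dots,x_h\in S^0$ and let $\lambda(y)=\sum_jj\,y_{x_j}\in\mathbb Z_h$. For each $y$ with $\sum y=0$, select $(y,S^0-x_j)$, where $j\equiv-\lambda(y)$. For each $y'$ with $\sum y'=1$ and $\lambda(y')=0$, select $(y',\{x_1,\dots,x_h\})$.

In the last case, the ridge omitted at $y$ is an own ridge of the vector $y'$ obtained by raising $y_{x_j}$ by 1. Conversely, every own ridge of a selected $y'$ arises exactly once in this way.

So whenever $s\ge3$, every lift of $t-x$, $x\in S^0$, is an own ridge of exactly one selected pair. At most $h^dd/(d-1)$ pairs are selected for each $t$. Thus, for every value of $s$, the pairs over $t$ satisfy $\sum(|S|-2)\ge h^d\big(s-\frac{2d}{d-1}\big)$.

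List all selected pairs as $(t_i,S_i)$, $1\le i\le I$. They have $3\le|S_i|\le d-1$. Their own ridges are distinct and lie in the blow-up of $H$, which is clique-free. Since there are at most $\binom md/(d+1)$ zero-sum sets,

$$\sum_i(|S_i|-2)\ge h^d\Big[\Big(\pi_d-\frac{2d}{d^2-1}\Big)\binom md-O(m^{d-1})\Big].\tag{5.1}$$

*Enforcing (F2).* Let $q>I$ be prime and lift to $\Omega\times\mathbb Z_q$. A *mark of color $i$* is a lift of $S_i$ whose coordinates sum to $i$. Let $\mathcal T$ consist, for each $i$, of the lifts of $t_i$ that contain a mark of color $i$ and no mark of another color. Let $S_t$ be that mark.

Exactly $q^d$ lifts of $t_i$ contain a mark of color $i$. For $j\neq i$, at most $q^{d-1}$ of them also contain a mark of color $j$. Indeed, the two conditions are incompatible if $S_j=S_i$, and linearly independent if $S_j$ is another subset of $t_i$.

A ridge of a facet $t\in\mathcal T$ is an own ridge of $t$ exactly when it contains no mark. So an own ridge is an own ridge of every facet containing it. Its projection to $\Omega$ determines the color, and the sum condition determines the missing vertex. This proves (F1).

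Now let $t'$ be a clique of $R(\mathcal T)$. It projects injectively to $\Omega$. Its ridges cannot all be own ridges, since the blow-up of $H$ is clique-free. So some ridge of $t'$ contains a mark $S$, say of color $i$. Every facet containing $S$ has $S_t=S$, which proves (F2).

Moreover, $|S|\le d-1$, so at least two ridges of $t'$ contain $S$. Both project into $t_i$, and their union is $t'$. Hence $t'$ is one of the $q^d$ lifts of $t_i$ with a mark of color $i$. It follows that $\operatorname{cl}(R(\mathcal T))\le Iq^d$ and

$$\sum_{t\in\mathcal T}|S_t|-2\operatorname{cl}(R(\mathcal T))\ge q^d\sum_i(|S_i|-2)-O_I(q^{d-1}).$$

Apply Lemma 5.3 to this frame on $mhq$ vertices. Let $q\to\infty$, use (5.1), and let $m\to\infty$.

*Positivity.* We have $\pi_{d+1}\ge\pi_d$. To see this, order the vertices of a clique-free $d$-uniform hypergraph at random, and take the $(d+1)$-sets whose first $d$ vertices form an edge. The result is clique-free and has the same expected density. Hence $\pi_d\ge\pi_3\ge5/9$ by [23], and $5/9>8/15\ge2d/(d^2-1)$ for $d\ge4$. ∎

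## 6. Consequences for the preconditioner

Let $F$ be the weighted boundary matrix of the subcomplex $\mathcal L$ returned by the greedy algorithm, and let $L^\uparrow=L^\uparrow_{d-1}(\mathcal K)$. The matrix $F$ has full column rank and $L^\uparrow\succeq FF^\top$. So the preconditioned matrix $F^+L^\uparrow(F^+)^\top$ has rank exactly $|\mathcal L|$.

**Corollary 6.1 (Worst-case rank on the complete complex).** *Let $\mathcal K$ be the complete $d$-complex on $n$ vertices with positive weights, and fix $\eta>0$.*

1. *For $d=2$, the preconditioned matrix has rank $\binom{n-1}2-o(n^2)$, uniformly over all weights. For some triangle weights in $\{1,1+\eta\}$, its rank falls short of $\binom{n-1}2$ by at least $n^2e^{-O(\sqrt{\log n})}$.*
2. *For fixed $d\ge3$, let $r_d(n)$ be the minimum over all weights of its rank divided by $\binom{n-1}d$. The minimum is attained with facet weights in $\{1,1+\eta\}$. Every limit point of $r_d(n)$ as $n\to\infty$ is less than 1, lies in $[\frac3{d+2},\frac6d]$, and equals $1-\pi_d+\frac2d+O(d^{-2})$.*

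*Proof.* Part 1 follows from Theorem 3.4 and Lemma 3.2. For part 2, combine Theorems 4.1 and 5.4 with

$$\frac1d\le1-\pi_d\le\frac4{d+2}.$$

The left inequality is due to de Caen [5]. The right one is due to Gao, Kuang, Pikhurko and Wang [9], who improved the first $O(1/d)$ bound, by Pikhurko [16]. ∎

Preservation of homology is therefore a condition that has to be checked on the output of the algorithm, even on the complete complex with almost equal weights. These are worst-case statements, and they do not contradict the experiments in [19].

Two quantities remain undetermined. The first is the growth of $\operatorname{ors}(n)$ within the range of Lemma 3.2. By Theorem 3.4, any upper bound on $D_2(n)$ also bounds the Ruzsa–Szemerédi function, for which the known estimates are far apart [8, 18]. The second is the limit of $D_d(n)/\binom nd$ for fixed $d\ge3$, whose existence we have not proved.
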